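# The Value of Additional Clients in Federated $\mathcal X$-Armed Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated $\mathcal X$-armed bandit, the global objective is the average of the local objectives. A new client therefore brings more samples and also changes the function being optimized. We determine the net effect, up to logarithmic factors, for Lipschitz problems on $[0,1]^D$ with horizon $T$ and clients drawn from a population. One algorithm is minimax optimal for all populations at once. Going from one client to $M$ can *multiply* the regret of each client by $M^D$, and by no more. A second client can *divide* it by $T^{D/(2D+6)}$, and by no more. For populations satisfying a diversity condition, we find the worst-case regret for all $M$ and $T$. Enlarging the federation is polynomially harmful over some range of sizes for every diverse population if and only if $D\ge5$.

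## 1 Introduction

Federated $\mathcal X$-armed bandit, introduced by Li et al. (2024a), asks $M$ clients with $T$ evaluations each to maximize the average $f$ of their local objectives. For large $T$, their algorithm `Fed-PNE` has regret $\widetilde{\mathcal O}((MT)^{-1/(d+2)})$ per client and round, where $d$ is the near-optimality dimension of $f$. Their lower bound, built from identical clients, matches this rate when $d$ is the dimension of the domain. The natural reading is that federation improves each client's regret by a factor $M^{1/(d+2)}$.

That reading holds $f$ fixed as $M$ grows. When the clients differ, however, each new client changes $f$, and with it the size of the near-optimal sets. We ask what additional clients are worth once this change is counted. The dosage example of Li et al. (2024a) suggests two opposite effects.

- **Averaging can break ties.** One hospital may have a wide range of nearly equivalent dosages, all of which must be explored. Two hospitals rarely share the same range, so their average can be much easier to optimize.
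- **Averaging can create ties.** Site effects may give each hospital a clear best dosage. Across many hospitals these effects cancel, which can leave a nearly flat objective.

**Table 1.** The effect of federation on minimax regret per client and round, for Lipschitz problems on $[0,1]^D$. Logarithmic factors and an additive $1/T$ are omitted.

| Clients | Quantity | Value | Reference |
|---|---|---|---|
| Identical | regret | $(MT)^{-\frac1{D+2}}$ | Li et al. (2024a) |
| Any population | largest slow-down, $1\to M$ | $M^D$ for large $T$ | Theorem 3.2 |
| Any population | largest speed-up, $1\to2$ | $T^{\frac D{2D+6}}$ | Theorem 3.3 |
| Diverse, $M\le T^{\frac1{D+2}}$ | worst regret | $M^{-\frac12}T^{-\frac1{D+2}}$ | Theorem 3.4 |
| Diverse, $T^{\frac1{D+2}}\le M\le T^{\frac2D}$ | worst regret | $M^{\frac{D-4}{2D+8}}T^{-\frac2{D+4}}$ | Theorem 3.4 |
| Any population, $M\ge T^{\frac2D}$ | regret | $(MT)^{-\frac1{D+2}}$ | Theorem 3.4 |

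Our contributions are the following.

- **The regret of every population.** We express the minimax regret through a geometric quantity of the population. A variant of `Fed-PNE` attains it in logarithmically many communication rounds, without knowing the population.
- **Sharp limits on slow-down and speed-up.** We find the largest factors by which federation can raise and lower each client's regret. Both are polynomial in every dimension.
- **A threshold at dimension five.** With diverse clients, the worst-case regret first falls like $M^{-1/2}$, whatever the dimension. For $D\ge5$ it then rises, and later falls again. Such a rise occurs for every diverse population.

## 2 Preliminaries

Let $\mathcal X=[0,1]^D$ carry the sup norm $\|\cdot\|$. Write $n=MT$ and $\Lambda=\log(en)$. The positive constants $c,C$ may change between lines. They depend only on $D$ and on the parameters $\sigma,\kappa$ below, unless stated otherwise. The symbols $\widetilde{\mathcal O},\widetilde\Omega,\widetilde\Theta$ hide such constants and powers of $\Lambda$, evaluated at the largest number of clients in the statement.

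### 2.1 Problem Formulation and Performance Measure

A **population** is a probability law $Q$ on the 1-Lipschitz functions $\xi:\mathcal X\to[-1,1]$. Fix a heterogeneity level $\sigma\in(0,1/64]$; we do not optimize this constant.

An adversary chooses measurable functions $g_1,\dots,g_M:\mathcal X\to[1/4,3/4]$ whose average $g$ is 1-Lipschitz. The individual $g_m$ may be discontinuous. Then $\xi_1,\dots,\xi_M$ are drawn independently from $Q$. The local and global objectives are
$$f_m=g_m+\sigma\xi_m,\qquad f=\frac1M\sum_{m=1}^Mf_m=g+\sigma\bar\xi,\qquad \bar\xi=\frac1M\sum_{m=1}^M\xi_m .$$

In round $t$, client $m$ pulls an arm $x_{m,t}$. It receives an independent reward in $[0,1]$ with mean $f_m(x_{m,t})$. As in Li et al. (2024a), the cumulative regret is
$$R(T)=\sum_{t=1}^T\sum_{m=1}^M\big(f^*-f(x_{m,t})\big),\qquad f^*=\max f .$$
We study the minimax regret per client and round,
$$\mathfrak r_Q(M,T)=\inf_{\text{algorithms}}\ \sup\ \frac{\mathbb E[R(T)]}{MT}.$$
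The supremum is over the $g_m$ and the reward distributions. The expectation includes the draw of the $\xi_m$.

### 2.2 Hierarchical Partitioning and Communication Model

The nodes at depth $h$ are the $2^{hD}$ closed dyadic cubes of side $2^{-h}$. The center of a node $I$ is $x_I$.

Clients communicate through a synchronized server. Our algorithm sends only sums of rewards, in at most $\Lambda$ communication rounds. Our lower bounds hold even with unlimited communication, and even if $Q$ and $\xi_1,\dots,\xi_M$ are revealed.

### 2.3 Definitions and Assumptions

For a continuous function $F$, let $\mathcal X_\epsilon(F)=\{x:F(x)\ge\max F-\epsilon\}$.

**Definition 1 (Flatness).** For a continuous $G:\mathcal X\to\mathbb R$, let $V_G(\epsilon)$ be the volume of $\mathcal X_\epsilon(G+\sigma\bar\xi)$. The flatness of $Q$ is
$$\Gamma_Q(M,T)=\sup_{G}\ \sup_{\epsilon>0}\ \mathbb E\min\Big\{\epsilon,\ \frac{V_G(\epsilon)}{n\epsilon^{D+1}}\Big\}.$$

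This measures how large a near-optimal set can be arranged before the clients are drawn. The next assumption is used only in Section 3.3.

**Assumption 1 (Diversity).** There is $\kappa\in(0,1]$ such that, for all $x,y\in\mathcal X$,
$$\operatorname{Var}_{\xi\sim Q}\big(\xi(x)-\xi(y)\big)\ge\kappa^2\|x-y\|^2 .$$

**Remark 2.1.** Diversity says that clients disagree about the difference between any two arms. No density is required. For example, the **sign population** is the law of $\xi(x)=D^{-1}\sum_{a=1}^Ds_ax_a$, where the $s_a$ are independent uniform signs. It has only $2^D$ client types and is diverse with $\kappa=1/D$.

## 3 Algorithm and Analysis

### 3.1 The Algorithm

We keep the node elimination of `Fed-PNE`, but let clients pick active nodes at random. A client then need not visit every node, which matters when $M$ is large.

> **Algorithm 1.** Let $\mathcal K^0=\{\mathcal X\}$. For $h=0,1,\dots$, until the horizon is reached:
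>
> 1. The server broadcasts $\mathcal K^h$ and $t_h=\lceil\tau_h|\mathcal K^h|/M\rceil$, where $\tau_h=8\Lambda4^h$.
> 2. In each of the next $t_h$ rounds, every client independently picks a uniform node $I\in\mathcal K^h$ and pulls $x_I$.
> 3. Client $m$ sends the sum $Y_{m,I}$ of its rewards at each node $I$.
> 4. The server computes $\widehat\mu_I=\frac{|\mathcal K^h|}{Mt_h}\sum_mY_{m,I}$.
> 5. The set $\mathcal K^{h+1}$ consists of the children of the nodes with $\widehat\mu_I\ge\max_J\widehat\mu_J-3\cdot2^{-h}$.

### 3.2 Theoretical Analysis

All proofs are in Appendices B and C.

**Theorem 3.1 (Regret of a population).** For every population $Q$ and all $M,T\ge1$,
$$c\Big(\frac1T+\frac{\Gamma_Q(M,T)}{\Lambda}\Big)\le\mathfrak r_Q(M,T)\le C\Big(\frac1T+\Lambda^2\,\Gamma_Q(M,T)\Big).$$
Algorithm 1 attains the upper bound.

**Remark 3.1.** For $\xi\equiv0$ the theorem gives the familiar rate
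$$\varrho(M,T)=(MT)^{-\frac1{D+2}}+\frac1T .$$
No population is harder, up to logarithms, because $\Gamma_Q\le n^{-1/(D+2)}$. The effects below all take place underneath this worst-case rate.

**Theorem 3.2 (Largest slow-down).** For every population and all $M\le M'$,
$$\mathfrak r_Q(M',T)=\widetilde{\mathcal O}\big((M'/M)^D\,\mathfrak r_Q(M,T)\big).$$
Moreover, for all $M,T\ge1$,
$$\sup_Q\frac{\mathfrak r_Q(M,T)}{\mathfrak r_Q(1,T)}=\widetilde\Theta\Big(\min\big\{M^D,\ \sqrt T\,\varrho(M,T)\big\}\Big).$$

**Remark 3.2.** The minimum equals $M^D$ when $M\le T^{D/(2(D+1)^2)}$. Thus, already on an interval, each of $M$ clients can suffer about $M$ times the regret of a single client, although together they take $M$ times as many samples. This is consistent with the bound of Li et al. (2024a), whose near-optimality dimension and constant belong to $f$ and can change with $M$.

**Theorem 3.3 (Largest speed-up).** Fix $M\ge2$, and allow constants to depend on $M$. Then
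$$\sup_Q\frac{\mathfrak r_Q(1,T)}{\mathfrak r_Q(M,T)}=\widetilde\Theta(T^{\gamma}),\qquad\gamma=\frac{D(M-1)}{2(D+2)(M-1)+2}.$$

**Remark 3.3.** The two directions are not symmetric. A second client can raise the regret by at most a polylogarithmic factor, but it can lower it by $T^{D/(2D+6)}$.

### 3.3 Diverse Populations

The extremal populations of Theorems 3.2 and 3.3 depend on $M$ and $T$. We now show that a slow-down also occurs for fixed populations. Define
$$\psi(M,T)=\begin{cases}M^{-\frac12}\,T^{-\frac1{D+2}},&M\le T^{\frac1{D+2}},\\[2pt] M^{\frac{D-4}{2D+8}}\,T^{-\frac2{D+4}},&T^{\frac1{D+2}}<M\le T^{\frac2D},\\[2pt] \varrho(M,T),&M>T^{\frac2D}.\end{cases}$$

**Theorem 3.4 (Three regimes).** The following hold for all $M,T\ge1$.

- (a) Every diverse population has $\mathfrak r_Q(M,T)=\widetilde{\mathcal O}(\psi(M,T))$.
- (b) The sign population has $\mathfrak r_Q(M,T)=\widetilde\Theta(\psi(M,T))$.
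- (c) If $M\ge T^{2/D}$, every population has $\mathfrak r_Q(M,T)=\widetilde\Theta(\varrho(M,T))$.

**Remark 3.4.** Lemma B.4 shows that the $\epsilon$-optimal set typically has diameter at most of order $M^{-1/2}+\epsilon^{1/2}M^{1/4}$. The first term comes from exact ties, which additional clients break. The second comes from the $M^{-1/2}$ size of the fluctuations of $\bar\xi$, which additional clients shrink. These terms give the first two regimes. In the third, the fluctuations are too small to matter.

**Corollary 3.5 (Dimension threshold).** If $D\ge5$, every diverse population satisfies
$$\frac{\mathfrak r_Q(\lceil T^{2/D}\rceil,T)}{\mathfrak r_Q(\lceil T^{1/(D+2)}\rceil,T)}=\widetilde\Omega\Big(T^{\frac{D-4}{2D(D+2)}}\Big).$$
If $D\le4$, the sign population satisfies $\mathfrak r_Q(M',T)=\widetilde{\mathcal O}(\mathfrak r_Q(M,T))$ for all $M\le M'$.

## 4 Discussions and Conclusions

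A client affects federated optimization through its samples and through its influence on ties in the global objective. The second effect can dominate in either direction, and we have determined by how much.

The results concern regret against the average of the participating clients, which is the benchmark of Li et al. (2024a). They do not say that more clients make the population mean harder to optimize. Our bounds are tight only up to logarithmic factors, and they require the random part of each local objective to be Lipschitz. Discontinuous random parts, such as those arising in pricing, remain open.

# Appendix

## A Additional Related Works

**Federated bandits.** Shi and Shen (2021) also draw clients at random. In that model the target is the population mean, which does not change with $M$. Li et al. (2024b) and Arabzadeh et al. (2024) study personalized objectives. Woo et al. (2026) show that diverse rewards can replace explicit exploration in federated reinforcement learning. Their mechanism is coverage by different greedy policies, whereas ours is tie-breaking.

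**Random objectives.** Regret bounds in terms of near-optimal sets go back to Kleinberg et al. (2008) and Bubeck et al. (2011). Lemma B.2 combines their hidden bumps with the averaging argument of Auer et al. (2002). It adds a random coloring, because our adversary does not know where the near-optimal set will lie. Our model is a smoothed analysis in the sense of Spielman and Teng (2004), an approach applied to contextual bandits by Kannan et al. (2018). Grill et al. (2018) and Wang et al. (2022) use the small near-optimal sets of Brownian motion.

**Near-ties.** Lemma B.3 adapts the isolation idea of Mulmuley et al. (1987) and the perturbation shift of Kalai and Vempala (2005). The closest antecedent of Lemma B.4 is Caponnetto and Rakhlin (2006). They show that almost-minimizers of empirical risk at tolerance $o(M^{-1/2})$ have vanishing diameter over Donsker classes, and they obtain power rates under further assumptions. Kur et al. (2023) treat least squares over convex classes, and Belloni et al. (2024) treat Gaussian vectors. Resampling a small fraction of the variables, as we do, is a standard device in the study of noise sensitivity (see Chatterjee, 2014).

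## B Notations and Useful Lemmas

### B.1 Notations

Let $S=\sum_{m}(\xi_m-\mathbb E\xi)$. We repeatedly use
$$\min\Big\{\epsilon,\frac v{n\epsilon^{D+1}}\Big\}\le\Big(\frac vn\Big)^{\frac1{D+2}},\quad\text{with equality at }\epsilon=\Big(\frac vn\Big)^{\frac1{D+2}}.\tag{1}$$

### B.2 Supporting Lemmas

**Lemma B.1 (Basic bounds).**

- (a) Let $Y$ be a sum of independent centered variables bounded by $L$, with total variance at most $s^2$. Then $\mathbb P(|Y|>t)\le2\exp(-t^2/(2s^2+2Lt/3))$. The maximum of $N$ such variables $|Y|$ has mean at most $C(s\sqrt{\log2N}+L\log2N)$.
- (b) There is $w=w(D)\ge1$ with $\mathbb E\max S\le\mathbb E(\max S-\min S)\le w\sqrt M$.
- (c) $n^{-1/2}\le\Gamma_Q(M,T)\le n^{-1/(D+2)}$.

**Proof.** Part (a) is Bernstein's inequality and its maximal form (Boucheron et al., 2013, Chapter 2).

For (b), the first inequality holds because $\mathbb E\min S\le0$. By Hoeffding's lemma, $S(x)-S(y)$ is sub-Gaussian with variance proxy $M\|x-y\|^2$. The second inequality is then Dudley's entropy bound on the cube (ibid., Chapter 13).

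In (c), the upper bound is (1) with $v\le1$. For the lower bound take $G=0$ and $\epsilon=n^{-1/2}$. A cube of side $\epsilon$ containing a maximizer is $\epsilon$-optimal, so $V_0(\epsilon)\ge\epsilon^D$. $\square$

**Lemma B.2 (Flat objectives are hard).** For every continuous $G$, every $\epsilon\in(0,1/64]$ and every $v>0$,
$$\mathfrak r_Q(M,T)\ge c\,\mathbb P\big(V_G(\epsilon)\ge v\big)\min\Big\{\epsilon,\frac v{n\epsilon^{D+1}}\Big\}.$$

**Proof.** *Step 1: making $G$ admissible.* The function $\widetilde G(x)=\max_y\{G(y)-\sigma\|x-y\|\}$ is $\sigma$-Lipschitz and at least $G$. Since $\sigma\bar\xi$ is $\sigma$-Lipschitz, we have $\max(\widetilde G+\sigma\bar\xi)=\max(G+\sigma\bar\xi)$. Hence $V_{\widetilde G}\ge V_G$. After adding a constant, we may therefore assume that $G$ is $\sigma$-Lipschitz with minimum $1/4$. Then $f^0=G+\sigma\bar\xi$ is $(1/32)$-Lipschitz.

*Step 2: the instances.* Divide $\mathcal X$ into cubes of side $\delta=1/\lfloor1/(16\epsilon)\rfloor$, so that $16\epsilon\le\delta\le\min\{32\epsilon,1/4\}$. Put
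$$b=\delta/4,\qquad K=\max\{4,\lceil v\delta^{-D}\rceil\},\qquad n_0=\min\{n,\lfloor K/(64b^2)\rfloor\}.$$
Give the cubes independent uniform colors in $\{1,\dots,K\}$, independently of the clients. In instance $i$, rewards are Bernoulli and every $g_m$ equals
$$G(x)+\sum_{I\text{ of color }i}\big(b-\tfrac12\|x-x_I\|\big)_+ .$$
Each bump vanishes outside the interior of its cube. This function is therefore 1-Lipschitz with values in $[1/4,1/2]$. Instance $0$ has no bumps.

*Step 3: many colors create a new maximum.* Fix clients with $V_G(\epsilon)\ge v$. Call a cube *good* if its center is $(b/2)$-optimal for $f^0$.

Every cube meeting $\mathcal X_\epsilon(f^0)$ is good, because $\epsilon+\delta/64\le\delta/8$. Every cube whose center is within $4\delta$ of a maximizer is also good, and there are at least four of these. So there are at least $K$ good cubes.

Call a color *live* if some good cube has it. Each color is live with probability at least $1-1/e>5/8$. If $i$ is live, then in instance $i$ every pull outside the interiors of the cubes of color $i$ has regret at least $b/2$.

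*Step 4: change of measure.* Fix the coloring, and order the pulls by round and then by client. Let $N_i$ count those of the first $n_0$ pulls that lie in the interiors of cubes of color $i$.

Every reward mean $q$ satisfies $q(1-q)\ge1/8$. By the chain rule, the Kullback–Leibler divergence between instances $0$ and $i$ over these pulls is at most $8b^2\mathbb E_0N_i$. Pinsker's and Jensen's inequalities give
$$\frac1K\sum_i\mathbb E_iN_i\le\frac{n_0}K+2bn_0\sqrt{\frac{n_0}K}\le\frac{n_0}2 .$$
A live instance $i$ has regret at least $\frac b2(n_0-\mathbb E_iN_i)$. Averaging over $i$ and the coloring gives regret at least
$$\frac b2\Big(\frac58-\frac12\Big)n_0\ge c\min\{n\epsilon,\ v\epsilon^{-D-1}\}.$$
Average over the clients and divide by $n$. $\square$

The extremal populations use the following random function. For a node $I$ at depth $j\ge1$, let $\phi_I(x)=(1-2^j\operatorname{dist}(x,I))_+$. Given numbers $q_j\in[0,1]$, take independent variables $\theta_I\in\{0,1,\dots,Dj\}$ with
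$$\mathbb P(\theta_I\ge l)=q_j2^{-l}\qquad(1\le l\le Dj).$$
Define
$$\zeta=\sum_{j\ge1}a_j\sum_{I\text{ at depth }j}\theta_I\phi_I,\qquad a_j=\frac{2^{-j}}{4D3^Dj^3}.\tag{2}$$

At each point, at most $3^D$ of the $\phi_I$ of a given depth are positive. So level $j$ of (2) is $1/(2j^2)$-Lipschitz and takes values in $[0,2^{-j}/4]$. In particular, the law of $\zeta$ is a population.

For $\eta>0$, let $j(\eta)$ be the largest $j\ge1$ with $a_j/2\ge\eta$, or $0$ if there is none. If $\eta\ge T^{-1/2}$, then $j(\eta)\le\log_2T$. Since $a_{j(\eta)+1}/2<\eta$, it follows that
$$2^{-j(\eta)}\le C\eta\log^3(eT).\tag{3}$$

**Lemma B.3 (Tie-breaking).** Let $U\subseteq\mathcal X$ be compact and nonempty, let $H$ be continuous, and let $F=H+\zeta$. If $j=j(\eta)\ge1$ and $q_j>0$, then
$$\mathbb E\operatorname{vol}\{x\in U:F(x)\ge\max\nolimits_UF-\eta\}\le3^{D+1}2^{-jD}/q_j .$$

**Proof.** Call a node $I$ at depth $j$ a *contender* if it meets the set in the statement. Call it a *winner* if $\phi_I>0$ at every maximizer of $F$ on $U$. There are at most $3^D$ winners.

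Fix all coefficients except $\theta_I$. Suppose that some value of $\theta_I$ makes $I$ a contender, and let $l$ be the least such value. Raising $\theta_I$ above $l$ increases $F$ on $I$ by at least $a_j>\eta$, and leaves $F$ unchanged where $\phi_I=0$. So $I$ is a winner whenever $\theta_I>l$.

For $l<Dj$ we have $\mathbb P(\theta_I\ge l)\le(2/q_j)\mathbb P(\theta_I>l)$. Also $\mathbb P(\theta_I\ge Dj)\le2^{-jD}$. Thus
$$\mathbb P(I\text{ is a contender})\le\frac2{q_j}\mathbb P(I\text{ is a winner})+2^{-jD}.$$
Summing over $I$ bounds the expected number of contenders by $2\cdot3^D/q_j+1\le3^{D+1}/q_j$. Each has volume $2^{-jD}$. $\square$

**Lemma B.4 (Diverse clients shrink near-optimal sets).** Under Assumption 1, for every continuous $G$ and all $\epsilon,r>0$,
$$\mathbb P\big(\operatorname{diam}\mathcal X_\epsilon(G+\sigma\bar\xi)\ge r\big)\le C\Big(\frac{\epsilon\sqrt M}{r^2}+\frac1{r\sqrt M}\Big).$$

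**Proof.** We may assume $r\le1$. Let $E$ be the event in the statement, and set
$$F=\frac M\sigma(G+\sigma\bar\xi),\qquad b=\max\Big\{\frac{M\epsilon}\sigma,\frac r2\Big\},\qquad p=\frac{64b^2}{\kappa^2r^2M}.$$
It suffices to show that
$$\mathbb P(E)\le\frac{64wb}{\kappa^2r^2\sqrt M}.\tag{4}$$
The right side equals $8w\sqrt p/(\kappa r)$, so we may assume $p\le1$.

Replace each client independently, with probability $p$, by a fresh draw from $Q$. The resulting function $F'$ has the same law as $F$. Let $B_m$ indicate replacement. Let $\chi_m=\xi_m-\mathbb E\xi$, and let $\chi_m'$ be the corresponding fresh copy. Then
$$F'=F-pS+\Delta,\qquad\Delta=\sum_m\big[(p-B_m)\chi_m+B_m\chi_m'\big].$$
Write $\mathbb E'$ for expectation given the original clients, so that $\mathbb E'\Delta=0$. Evaluating at a maximizer of $F$ gives
$$\mathbb E'\max F'\ge\max F-p\max S.\tag{5}$$

On $E$, there are $x,y\in\mathcal X_b(F)$ with $u=\|x-y\|\ge r$. Conditionally, $W=\Delta(x)-\Delta(y)$ is a sum of independent centered terms bounded by $4u$. The terms in $\chi_m'$ are uncorrelated with those in $\chi_m$. Diversity therefore gives
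$$s^2:=\mathbb E'W^2\ge Mp\kappa^2u^2\ge\max\{64b^2,\ 16u^2\}.$$
Hence $\mathbb E'W^4\le3s^4+16u^2s^2\le4s^4$. By Hölder's inequality,
$$\mathbb E'|W|\ge\frac{s^3}{(\mathbb E'W^4)^{1/2}}\ge\frac s2\ge4b .$$
So $\mathbb E'\max\{\Delta(x),\Delta(y)\}=\frac12\mathbb E'|W|\ge2b$. On $E$, this improves (5) to
$$\mathbb E'\max F'\ge(\max F-b)-p\max S+2b .$$

Take expectations and use $\mathbb E\max F'=\mathbb E\max F$. This yields $b\,\mathbb P(E)\le p\,\mathbb E\max S\le pw\sqrt M$, which is (4). $\square$

## C Main Proofs

### C.1 Proof of Theorem 3.1

**Upper bound.** Condition on the clients and on the history before a phase $h$ that fits within the horizon. Put $\lambda=Mt_h/|\mathcal K^h|\ge\tau_h$. The sum $\sum_mY_{m,I}$ consists of $Mt_h$ independent terms in $[0,1]$. Its mean is $\lambda f(x_I)$ and its variance is at most $\lambda$. Lemma B.1(a) gives
$$\mathbb P\big(|\widehat\mu_I-f(x_I)|>2^{-h}\big)\le2e^{-3\Lambda}.$$

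Phase $h\ge1$ starts only if $n\ge\tau_{h-1}\ge4^h$, so there are at most $\Lambda$ phases. A completed phase has at most $n$ nodes. All estimates are therefore accurate except with probability $2n\Lambda e^{-3\Lambda}\le1/n$.

Suppose they are accurate. As $f$ is 2-Lipschitz, it differs from $f(x_I)$ by at most $2^{-h}$ on $I$. A node containing a maximizer has $\widehat\mu_I\ge f^*-2\cdot2^{-h}$, while every estimate is at most $f^*+2^{-h}$. By induction, such a node is always retained.

It follows that every retained node has $\widehat\mu_I\ge f^*-5\cdot2^{-h}$, and so consists of $7\cdot2^{-h}$-optimal points. Put $\epsilon_h=14\cdot2^{-h}$. Then the nodes of $\mathcal K^h$ lie in $\mathcal X_{\epsilon_h}(f)$, and $|\mathcal K^h|\le2^{hD}V_g(\epsilon_h)$.

The regret of phase $h$ is thus at most
$$\epsilon_h\min\{n,\ M+\tau_h|\mathcal K^h|\}\le M\epsilon_h+C\Lambda n\min\Big\{\epsilon_h,\frac{V_g(\epsilon_h)}{n\epsilon_h^{D+1}}\Big\}.$$
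Summing over phases and taking expectations gives $\mathbb E[R(T)]\le1+28M+C\Lambda^2n\Gamma_Q$.

**Lower bound.** Let every $g_m$ equal $\frac12\pm\frac12(x_1-\frac12)$, with a common uniform sign. Under the two signs, an arm $x$ has regret at least $(1-x_1)/4$ and $x_1/4$ respectively. The arms of the first round are independent of the sign, so $\mathfrak r_Q\ge1/(8T)$.

Now fix $G$ and $\epsilon$, and let $X=\min\{\epsilon,V_G(\epsilon)/(n\epsilon^{D+1})\}$. If $\epsilon>1/64$, then $X\le C/n\le C\mathfrak r_Q$. Otherwise, Lemma B.2 with $v=tn\epsilon^{D+1}$ gives $t\,\mathbb P(X\ge t)\le C\mathfrak r_Q$ for $0<t\le\epsilon$. Integrating over $t$,
$$\mathbb EX\le\frac1n+C\mathfrak r_Q\log n\le C\Lambda\,\mathfrak r_Q .\qquad\square$$

By this theorem, it suffices from now on to estimate $\Gamma_Q$.

### C.2 Proof of Theorem 3.2

**Upper bounds.** Let $\lambda=M'/M$ and condition on the clients $M+1,\dots,M'$. Then
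$$\lambda\Big(G+\frac\sigma{M'}\sum_{m\le M'}\xi_m\Big)=G'+\frac\sigma M\sum_{m\le M}\xi_m$$
for a continuous $G'$ that is now fixed. The $\epsilon$-optimal set for $M'$ clients and $G$ is thus the $\lambda\epsilon$-optimal set for $M$ clients and $G'$. If $V$ is its volume, then
$$\min\Big\{\epsilon,\frac V{M'T\epsilon^{D+1}}\Big\}\le\lambda^D\min\Big\{\lambda\epsilon,\frac V{MT(\lambda\epsilon)^{D+1}}\Big\}.$$
Taking expectations gives $\Gamma_Q(M',T)\le\lambda^D\Gamma_Q(M,T)$. This proves the first claim and the bound $M^D$ on the ratio. The bound $\sqrt T\varrho$ follows from Lemma B.1(c).

**The extremal population.** Put $\epsilon_*=(MT)^{-1/(D+2)}$ and $u=M\epsilon_*$. Let $Q$ be the law of (2) with
$$q_j=\begin{cases}0,&2^{-j}>u,\\ \min\{1,\ u^24^j/M\},&2^{-j}\le u.\end{cases}$$
Large bumps are rare in this population. They break ties for one client but nearly vanish from an average of $M$ clients.

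*With $M$ clients.* We have $\mathbb E\theta_I^2\le3q_j$. Apply Lemma B.1(a) to the $2^{jD}$ centered sums of coefficients at each depth. This gives
$$\mathbb E\max|S|\le C\sum_{j:\,2^{-j}\le u}\frac{2^{-j}}{j^3}\Big(\sqrt{Mq_j\,j}+j^2\Big)\le Cu .$$
Take $G=-\sigma\mathbb E\xi$, so that $G+\sigma\bar\xi=\sigma S/M$. By Markov's inequality, all of $\mathcal X$ is $C\epsilon_*$-optimal with probability at least $1/2$. Hence $\Gamma_Q(M,T)\ge c\epsilon_*$, and $\mathfrak r_Q(M,T)=\widetilde\Omega(\varrho(M,T))$.

*With one client.* Put $y=\max\{1/u,\ T^{1/(2D+2)}\}\ge1$. We claim that
$$\Gamma_Q(1,T)=\widetilde{\mathcal O}(y^{D+1}/T).\tag{6}$$
Since $y^{D+1}/T\ge T^{-1/2}$, only $\epsilon>T^{-1/2}$ needs attention. Let $j=j(\epsilon/\sigma)$ and $\delta=2^{-j}$. By (3), $\delta=\widetilde{\mathcal O}(\epsilon)$.

If $j=0$ or $\delta>u$, then $\delta\ge1/y$, and the bound $V_G\le1$ suffices. Otherwise Lemma B.3 and $V_G\le1$ give
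$$\mathbb EV_G(\epsilon)\le C\delta^D+C\min\{1,\ M\delta^{D+2}/u^2\}.$$
Divide by $T\epsilon^{D+1}$. The first term contributes $\widetilde{\mathcal O}(T^{-1/2})$. Up to logarithms, the second contributes
$$\frac1T\min\Big\{\delta^{-D-1},\frac{M\delta}{u^2}\Big\}\le\frac1T\Big(\frac M{u^2}\Big)^{\frac{D+1}{D+2}}.$$
Since $u^{D+2}=M^{D+1}/T$, we have
$$M/u^2=T^{\frac1{D+1}}u^{-\frac D{D+1}}\le y^3\le y^{D+2}.$$
This proves (6).

Finally, $y^{D+1}/T=\max\{M^{-D}\epsilon_*,\ T^{-1/2}\}$. Dividing the two regret bounds gives the required lower bound on the ratio. $\square$

### C.3 Proof of Theorem 3.3

Put $N=(D+2)(M-1)+1$ and $r_*=T^{-1/(2N)}$. Direct calculation gives
$$r_*^{D(M-1)}=T^{-\gamma},\qquad(r_*^D/T)^{\frac1{D+2}}=T^{\gamma-\frac12},\qquad r_*^{-D-1}\le\sqrt T.\tag{7}$$

**Upper bound.** We use the fact that independent near-optimal sets must sometimes overlap. Fix $G$ and $\epsilon$, and put
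$$A_m=\mathcal X_\epsilon(G+\sigma\xi_m),\qquad v=T\epsilon^{D+2},\qquad z=\mathbb E\min\{\operatorname{vol}A_1,v\}.$$
The corresponding term of $\Gamma_Q(1,T)$ is $\beta=\epsilon z/v$. Since $z\le v$,
$$\beta\le\epsilon(z/v)^{\frac1{D+2}}=(z/T)^{\frac1{D+2}}.\tag{8}$$

The maximum of an average is at most the average of the maxima. Hence $\bigcap_mA_m\subseteq\mathcal X_\epsilon(G+\sigma\bar\xi)$. Define
$$\omega_m=\mathbf 1_{A_m}\min\{1,\ v/\operatorname{vol}A_m\},\qquad W=\int_{\mathcal X}\prod_m\omega_m .$$
Then $W\le\min\{v,V_G(\epsilon)\}$. Independence and Jensen's inequality give $\mathbb EW=\int(\mathbb E\omega_1)^M\ge z^M$. Therefore
$$\Gamma_Q(M,T)\ge\epsilon\,\mathbb E\min\Big\{1,\frac{V_G(\epsilon)}{Mv}\Big\}\ge\frac{\epsilon\,\mathbb EW}{Mv}\ge\frac{z^{M-1}\beta}M .$$

If $z\ge r_*^D$, this and (7) give $\beta\le MT^\gamma\Gamma_Q(M,T)$. If $z<r_*^D$, then (7), (8) and Lemma B.1(c) give $\beta\le T^{\gamma-1/2}\le\sqrt M\,T^\gamma\Gamma_Q(M,T)$. So $\Gamma_Q(1,T)\le MT^\gamma\Gamma_Q(M,T)$.

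**The extremal population.** Choose $j_0\ge1$ with $r=2^{-j_0}\in[r_*/2,r_*]$. In (2), take $q_j=0$ for $j<j_0$ and $q_j=1$ otherwise. Then $0\le\zeta\le r$.

Independently, pick a uniform node $J$ at depth $j_0$. Let $J^\circ$ be the concentric cube of side $r/2$. Let $Q$ be the law of
$$\xi=\tfrac15\,\mu_J\cdot(\zeta-r),\qquad\mu_J(x)=\min\{1,\ 4\operatorname{dist}(x,J^\circ)/r\}.$$
This function is 1-Lipschitz, takes values in $[-1,0]$, and vanishes on $J^\circ$.

*With one client.* For $G=0$, every point of $J^\circ$ is optimal. By (1) and (7), $\Gamma_Q(1,T)\ge cT^{\gamma-1/2}$.

*With $M$ clients.* We show that $\Gamma_Q(M,T)=\widetilde{\mathcal O}(T^{-1/2})$. Again only $\epsilon>T^{-1/2}$ needs attention. Let $j=j(5M\epsilon/\sigma)$. If $j<j_0$, then $\epsilon=\widetilde\Omega(r)$ by (3), and the claim follows from $V_G\le1$ and (7).

Suppose $j\ge j_0$. Let $U_m=\{\mu_{J_m}=1\}$, which is the complement of the open cube underlying $J_m$. Condition on $J_m$ and on the other clients. On $U_m$, the function $G+\sigma\bar\xi$ is then a fixed continuous function plus $\sigma\zeta_m/(5M)$. By Lemma B.3 and (3), the part of its $\epsilon$-optimal set lying in $U_m$ has expected volume $\widetilde{\mathcal O}(\epsilon^D)$.

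The sets $U_m$ cover $\mathcal X$ unless $J_1=\dots=J_M$. That event has probability $r^{D(M-1)}$, and it leaves a volume $r^D$ uncovered. By (1) and (7),
$$\mathbb E\min\Big\{\epsilon,\frac{V_G(\epsilon)}{n\epsilon^{D+1}}\Big\}\le r^{D(M-1)}\Big(\frac{r^D}T\Big)^{\frac1{D+2}}+\widetilde{\mathcal O}\Big(\frac1{T\epsilon}\Big)=\widetilde{\mathcal O}(T^{-1/2}).$$
The ratio of the two regrets is therefore $\widetilde\Omega(T^\gamma)$. $\square$

### C.4 Proof of Theorem 3.4

Put
$$\psi_1=\Big(\frac{M^{-D/2}}n\Big)^{\frac1{D+2}},\qquad\psi_2=\Big(\frac{M^{D/4}}n\Big)^{\frac2{D+4}},\qquad\psi_3=n^{-\frac1{D+2}}.$$
We always have $\psi_1\le\psi_3$. Also $\psi_2\le\psi_1$ exactly when $M\le T^{1/(D+2)}$, and $\psi_2\le\psi_3$ exactly when $M\le T^{2/D}$. Finally, $\psi\ge1/T$. Hence $\psi$ is within constant factors of $1/T+\psi_1+\min\{\psi_2,\psi_3\}$.

**(a)** Let $Z=\operatorname{diam}\mathcal X_\epsilon(G+\sigma\bar\xi)$, so that $V_G(\epsilon)\le Z^D$. Probabilities are at most one, so Lemma B.4 implies
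$$\mathbb P(Z\ge r)\le C\Big(\frac{\epsilon\sqrt M}{r^2}\Big)^{\frac D{D+4}}+C\Big(\frac1{r\sqrt M}\Big)^{\frac D{D+2}}.$$
Put $\ell=(n\epsilon^{D+2})^{1/D}$. Then
$$\begin{aligned}\mathbb E\min\Big\{\epsilon,\frac{V_G(\epsilon)}{n\epsilon^{D+1}}\Big\}&\le\epsilon\int_0^1Dt^{D-1}\,\mathbb P(Z\ge t\ell)\,dt\\&\le C\int_0^1t^{D-1}\Big(\psi_2\,t^{-\frac{2D}{D+4}}+\psi_1\,t^{-\frac D{D+2}}\Big)dt\le C(\psi_1+\psi_2).\end{aligned}$$
Together with $\Gamma_Q\le\psi_3$, this proves (a).

**(b)** For the sign population, $\bar\xi(x)=\frac1{DM}\sum_a\Sigma_ax_a$, where each $\Sigma_a$ is a sum of $M$ independent signs. Let $L=\lfloor\sqrt{2DM}\rfloor$. By Chebyshev's inequality, with probability at least $1/2$ all the integers $\Sigma_a$ lie in $[-L,L]$. We work on this event and take $G(x)=\frac\sigma{DM}\sum_a\varphi(x_a)$ for two choices of $\varphi$.

First, let $\varphi$ be continuous and piecewise linear, with slopes $L,L-1,\dots,-L$ on $2L+1$ consecutive equal intervals. Each function $\varphi(t)+\Sigma_at$ is concave and is maximal on a whole interval. Thus $V_G(\epsilon)\ge(2L+1)^{-D}\ge cM^{-D/2}$ for every $\epsilon$. By (1), $\Gamma_Q\ge c\psi_1$.

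Second, let $\varphi(t)=Lt(1-t)$. Each function $\varphi(t)+\Sigma_at$ has its critical point $x_a^*$ in $[0,1]$. The gap at $x$ is therefore
$$\frac{\sigma L}{DM}\sum_a(x_a-x_a^*)^2\le\frac C{\sqrt M}\|x-x^*\|^2 .$$
Hence $V_G(\epsilon)\ge c\min\{1,\epsilon\sqrt M\}^{D/2}$. At $\epsilon=\min\{\psi_2,\psi_3\}$ this is at least $cn\epsilon^{D+2}$, so $\Gamma_Q\ge c\min\{\psi_2,\psi_3\}$. With (a), this proves (b).

**(c)** Take $G=-\sigma\mathbb E\xi$. If $M\ge T^{2/D}$, then $M^{-1/2}\le\psi_3$. By Lemma B.1(b) and Markov's inequality, $V_G(2w\psi_3)=1$ with probability at least $1/2$. So $\Gamma_Q\ge c\psi_3$. Lemma B.1(c) gives the matching upper bound. $\square$

### C.5 Proof of Corollary 3.5

Theorem 3.4(a) bounds the denominator by $\widetilde{\mathcal O}(T^{-3/(2D+4)})$. Theorem 3.4(c) bounds the numerator below by $\widetilde\Omega(T^{-1/D})$. The difference of the exponents is
$$\frac3{2D+4}-\frac1D=\frac{D-4}{2D(D+2)}.$$
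For $D\le4$, the function $\psi$ is non-increasing in $M$ up to a constant factor, so the second claim follows from Theorem 3.4(b). $\square$
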